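\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\zz}{\mathfrak z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\nc}{nc}
\DeclareMathOperator{\df}{def}

\title{The whole sandpile group of a random graph, through the corners of its Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
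\maketitle

\begin{abstract}
We study the sandpile group, with its canonical pairing, of an Erd\H{o}s--R\'enyi graph with fixed edge probability. Its Sylow subgroups at finitely many primes are known to follow a measure of Cohen--Lenstra type. We show that the entire group does. Given a very short interval containing its order, its law is on average within $O(\exp(-n^c))$, in total variation, of the measure proportional to $1/|\Aut|$ on the groups with order in that interval. Hence the number of spanning trees is squarefree with probability tending to $0.4824\ldots$, and prime with probability asymptotic to $0.7935\ldots/(n\log n)$. We also obtain an ergodic theorem for a growing random graph. The proof compares the cokernels over $\Z$ of the corners of the Laplacian with an explicit random walk.
\end{abstract}

\section{Introduction}

A \emph{paired group} is a finite abelian group $G$ with a perfect symmetric pairing $\langle\,,\rangle:G\times G\to\Q/\Z$. Isomorphisms and automorphisms are required to preserve the pairing. The cokernel of a nonsingular symmetric matrix $A$ is paired by $x^TA^{-1}y$. For a Haar random symmetric $n\times n$ matrix $\mathcal U_n$ over $\Z_p$, the limiting law was found by Clancy, Kaplan, Leake, Payne and Wood.

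\begin{theorem*}\cite{CKLPW}
For every paired $p$-group $G$,
\begin{equation}\label{haar}
\lim_{n\to\infty}\PP(\coker\mathcal U_n\cong G)=\frac{1}{|G|\,|\Aut G|}\prod_{j\ge1}(1-p^{1-2j}).
\end{equation}
\end{theorem*}

\paragraph{Corners.} Lvov showed that the corners of a Haar symmetric matrix give a Markov chain on paired $p$-groups \cite{Lv2}. In \cite{Lv1} he proved that the cokernels of the corners of a nondegenerate i.i.d.\ matrix over a finite local ring approximately follow the corresponding Haar chain, and deduced an ergodic theorem. A fixed finite ring sees only a small part of the cokernel of an integer matrix. Here we pursue the dynamic approach over $\Z$ itself.

\subsection{Sandpile groups of random graphs}

Fix $q\in(0,1)$. Join each pair of positive integers independently with probability $q$, and let $\Gamma_n$ be the graph induced on $\{1,\dots,n\}$. Its \emph{sandpile group} $S_n$ is the paired cokernel of its Laplacian with the last row and column deleted. The order of $S_n$ is the number $T_n$ of spanning trees. In the exponentially unlikely case that $\Gamma_n$ is disconnected, we put $S_n=0$.

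\begin{theorem*}\cite{Wood,Hod}
The limit \eqref{haar} holds for the Sylow $p$-subgroup of $S_n$, and finitely many primes are asymptotically independent.
\end{theorem*}

\begin{remark}
Wood treated the group and Hodges the pairing. Shen \cite{Shen} has given rates for symmetric matrices at finitely many primes. The closest result involving all primes is due to Nguyen and Wood \cite{NW2}: $S_n$ is cyclic with probability tending to $1/\zz$, where
\[
\zz=\zeta(3)\zeta(5)\zeta(7)\cdots .
\]
These results do not describe the large prime factors of $T_n$, which make up nearly all of it. For the probability that $T_n$ is squarefree, \cite{Wood} gives the asymptotic upper bound $1/(\zeta(2)\zz)$.
\end{remark}

\paragraph{The main result: the law of the whole group.} For a bounded interval $I$ containing a positive integer, let $\mu_I$ be the probability measure on paired groups with order in $I$ that is proportional to $1/|\Aut G|$.

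\begin{theorem}\label{main}
Fix $q\in(0,1)$. There is $c_1=c_1(q)\in(0,1/10)$ with the following property. Put $\eps=2^{-8\lfloor n^{c_1}\rfloor}$, and let $I_n$ be the interval $[e^{t\eps},e^{(t+1)\eps})$, $t\in\Z$, that contains $|S_n|$. Then
\[
\EE\,d_{TV}\Big(\mathrm{Law}\big(S_n\mid I_n,\ \Gamma_{n-\lfloor\sqrt n\rfloor}\big),\ \mu_{I_n}\Big)=O\big(\exp(-n^{c_1/2})\big).
\]
\end{theorem}

The theorem does not determine the law of $I_n$; for the fluctuations of $\log T_n$, see \cite{Jan}. That law is not needed for the following consequences.

\begin{theorem}\label{cons}
Fix $q\in(0,1)$.
\begin{enumerate}
\item[(a)] $\PP(T_n\text{ is squarefree})\to 1/(\zeta(2)\zz)=0.4824\ldots$
\item[(b)] $\PP(T_n\text{ is prime})\sim 1/(\zz\,n\log n)$.
\item[(c)] For any set $\mathcal S$ of isomorphism classes of paired groups,
\[
\frac1N\sum_{n\le N}\big(\one_{S_n\in\mathcal S}-\mu_{I_n}(\mathcal S)\big)\xrightarrow{N\to\infty}0\quad\text{a.s.}
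\]
In particular, $\{n:T_n\text{ is squarefree}\}$ almost surely has density $1/(\zeta(2)\zz)$.
\end{enumerate}
\end{theorem}

We compare the corners of the Laplacian with the walk in which each new column is uniform in the current cokernel. Section 2 shows that this walk mixes. The difficulty is that a column carries $O(n)$ bits, while the cokernel has order about $n^n$. Sections 3 and 4 show that a suitable integer combination of many columns is nevertheless uniform. In Section 5, switching edges while preserving this combination gives an entropy inequality. Iterating it along the corners transfers the uniformity to single columns.

Several ingredients are borrowed. Exchanging neighbours between vertices, and watching only the primes that divide a minor, come from \cite{NW2,NW1}. The greedy construction in Lemma \ref{struct} adapts one from \cite{CJMS}. Jacobi symbols are handled as in \cite{HB,FK}, and Lemma \ref{switch} is modelled on the entropic Ruzsa triangle inequality \cite{Tao}.

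\subsection{Conventions}

Constants may depend on $q$, the letter $c$ (when not an index) denotes a small positive constant, and $n$ is large. We write $e(t)=e^{2\pi it}$ and put
\[
L=\lfloor n^{c_1}\rfloor,\qquad K=L^{C_1},\qquad \eps=2^{-8L},\qquad R=\exp(K^3).
\]
The integer $C_1$ is large compared with all exponents written as $L^{O(1)}$. The constant $c_1$ is chosen last, so that every fixed power of $K$ that occurs is below $n^{b/10}$, with $b$ as in Section 3.

A quantity is \emph{negligible}, and written $\delta$, if it is $O(e^{-cL})$. An event holds \emph{almost always} if its complement has negligible probability. We take entropies only of variables with $\exp(n^{O(1)})$ values, and the logarithms that we average are $n^{O(1)}$. A negligible change in total variation therefore affects both negligibly.

\section{A random walk on paired groups mixes quickly}

Write $\ex G$ for the exponent of $G$. The \emph{rank} of $G$ is its least number of generators. We use the mass formula \cite{CKLPW}
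\begin{equation}\label{mass}
\sum_G\frac{|G|^{-s}}{|\Aut G|}=\zeta(s)\prod_{j\ge1}\zeta(2s+2j-1).
\end{equation}
Thus the groups of order $N$ have total mass $O(\log 2N)$, and mass $1$ if $N$ is squarefree. Those with order in an interval $I\subset[1,X]$ have mass $\zz|I|+O(\log X)$. Squaring a Gauss sum gives, for uniform $x\in G$ and $t\in\Z$,
\begin{equation}\label{gauss}
|\EE\,e(t\langle x,x\rangle)|^2\le 1/|2tG|.
\end{equation}

\subsection{Marked groups}

A \emph{marked group} is a tuple $\sigma=(G,v_1,\dots,v_s,\Pi)$, where $v_c\in G$ and $\Pi$ is a symmetric rational matrix with $\Pi_{cc'}\equiv\langle v_c,v_{c'}\rangle \bmod 1$. If $\Pi_{11}\ne0$, its \emph{pivot} at the first mark has group
\[
G'=\{(g,t)\in G\times\Q:\ t\equiv\langle g,v_1\rangle\}\big/\Z(v_1,\Pi_{11}),
\]
paired by $\langle g,g'\rangle-tt'/\Pi_{11}$. The marks are $v_1'=(0,-1)$ and $v_c'=(v_c,\Pi_{1c})$, and
\[
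\Pi'_{11}=-\frac1{\Pi_{11}},\qquad \Pi'_{1c}=\frac{\Pi_{1c}}{\Pi_{11}},\qquad \Pi'_{cc'}=\Pi_{cc'}-\frac{\Pi_{1c}\Pi_{1c'}}{\Pi_{11}}\qquad(c,c'>1).
\]
Pivoting twice returns $\sigma$ with the first mark negated. So pivoting is a bijection on isomorphism classes and preserves automorphism groups. Also
\begin{equation}\label{piv}
|G'|=|\Pi_{11}||G|,\qquad G'/\Z v_1'\cong G/\Z v_1 .
\end{equation}
If $G=\coker A$ and $\Pi_{11}=v_1^TA^{-1}v_1-d$, then $(y,t)\mapsto(y,v_1^TA^{-1}y-t)$ identifies the cokernel of $\left(\begin{smallmatrix}A&v_1\\v_1^T&d\end{smallmatrix}\right)$ with $G'$, and the last basis vector with $v_1'$.

\begin{lemma}\label{count}
Suppose that $\ex G\ge\exp(n^{0.9})$, that $s+t\le K$, and that $v_1,\dots,v_s\in G$ satisfy no nontrivial relation with coefficients at most $\sqrt R$. Prescribe an arc of length $\eps$ for each $\langle g_i,v_c\rangle$ and each $\langle g_i,g_j\rangle$, $i\le j$. The number of compatible $(g_1,\dots,g_t)\in G^t$ is $(1+\delta)|G|^t\eps^{st+t(t+1)/2}$.
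\end{lemma}

\begin{proof}
Apply the Erd\H{o}s--Tur\'an--Koksma inequality with frequencies up to $\sqrt R$. The nontrivial linear exponential sums vanish. A normalized sum with nonzero quadratic part has square at most $2\sqrt R/\ex G$, as in \eqref{gauss}.
\end{proof}

\subsection{The walk}

Fix intervals $\mathcal I_j=[X_j,e^{\sqrt\eps}X_j)$ with $n\le\log X_j\le n^2$ and $1\le X_{j+1}/X_j\le2n$. Let $|G|\in\mathcal I_j$. An \emph{edge} from $G$ is a pair $(x,w)\in G\times\Q$ with $w\equiv-\langle x,x\rangle$ and $w|G|\in\mathcal I_{j+1}$. Note that $x$ determines $w$. The walk picks an edge uniformly and moves to the group $G'$ of the pivot of $(G,x,-w)$. It is killed if the rank exceeds $L^2$.

\begin{prop}\label{mix}
There are $J=L^{O(1)}$ and $\theta=L^{-O(1)}$ such that, for any such intervals, any start $G_0$ of rank at most $L^2$, and any $f\ge0$ with $\int f\,d\mu_{\mathcal I_J}\le1$,
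\[
\EE f(G_J)^\theta\le1+\delta .
\]
A killed walk contributes the value $1$.
\end{prop}

\begin{proof}
By \eqref{gauss} and the Erd\H{o}s--Tur\'an inequality, a group of rank $L^{O(1)}$ has $(1+\delta)|\mathcal I_{j+1}|$ edges. So $x$ is a uniform element conditioned on an event of probability at least $\eps$. By \eqref{piv} the $p$-rank can grow only if $x\in pG$, so killing has negligible probability. Counting edges from their other end, with weights $1/|\Aut|$, shows that a step carries $\mu_{\mathcal I_j}$ to within $\delta$ of $\mu_{\mathcal I_{j+1}}$. Here ranks above $L^2$ have negligible mass by \eqref{mass}.

\emph{Step 1: the density is not too large.} Call a random variable $Y$ \emph{light} if $\EE\exp(Y_+/\Lambda)\le2$ for some $\Lambda=L^{O(1)}$; variables are zero after killing. The least such $\Lambda$ is a norm of $Y_+$.

Put $\nc G=|G|/\ex G$ and $D=\ex G/\operatorname{ord}\langle x,x\rangle$. For uniform $x$ the $p$-parts of $D$ are independent. We have $\PP(p\mid D)\le2/p$, by counting zeros of a nonzero quadratic form, and $\PP(p^t\mid D)=O(p^{-t/2})$ by \eqref{gauss}. As $|G|$ has $O(n^2)$ prime factors, $\EE D^{1/\log n}\le(\log n)^{O(1)}$. Hence $\log D$ is light along the walk. If $G$ and $G'$ have rank at most $r$, then
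\begin{equation}\label{lyap}
\nc G'\le(\nc G)^{1-1/r}D^2 .
\end{equation}
To see this, take $p$-parts. If $\langle x,x\rangle_p\ne0$, then $|G'|=D\nc G$ and $\nc G'\le|G'|^{1-1/r}$. Otherwise $D=\ex G\ge(\nc G)^{1/r}$, and $\nc G'\le|G|=D\nc G$ by \eqref{piv}. Thus $\log\nc G_j$ is light for $j\ge L^3$.

Let $N_j=|G_j|$, let $P_j$ be its law, and put $Y_j=\log_+(N_jP_j(N_j))$. Write $\tau$ for the divisor function. By \eqref{gauss}, two independent steps from $G_j$ reach the same order with probability at most $2\eps^{-2}\tau(N_j)/\ex G_j$. Cauchy--Schwarz gives
\[
\PP\big(Y_{j+1}>y,\ \tau(N_j)\nc G_j\le e^t\big)\le e^{(t-y)/2+O(L)} .
\]
So $Y_{j+1}-\log\tau(N_j)-\log\nc G_j$ is light. Since $\sum_{N\le X}\tau(N)^2\ll X\log^3X$, so is $\log\tau(N_j)-Y_j/2$. Iterating, $Y_j$ is light for $j\ge2L^3$.

Let $N_j^\sharp$ be the largest squarefull divisor of $N_j$. Only $O(Xe^{-t/2})$ integers up to $X$ have a squarefull divisor above $e^t$, so $\log N_j^\sharp$ is light as well. Finally, $|\Aut G_j|\le\tau(N_j)(N_j^\sharp)^{L^2}$. Therefore, if $g_j$ is the density of $G_j$ with respect to $\mu_{\mathcal I_j}$, then $\log g_j(G_j)$ is light, uniformly in $j\ge2L^3$. Fix $\Lambda=L^{O(1)}$, $\Lambda\ge L^2$, such that almost always $g_j(G_j)\le e^\Lambda$, and put $z=e^{100\Lambda}$.

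\emph{Step 2: removing the small primes.} After time $2L^3$ run $O(\Lambda)$ further steps without killing. This changes the law negligibly. Ranks stay $L^{O(1)}$, and the inequalities of Step 1 show that $\log N_j^\sharp$ stays light. Hence $N_j^\sharp\le\exp(n^{1/4})$ throughout, except with probability $\exp(-n^{1/5})$.

Let $d\le z^{O(1)}$ be squarefree. Split $G=G_d\oplus G^\flat$ according to the primes dividing $d$, and write $x=x_d+x^\flat$. Prescribe $x_d$ and, for each $p\mid d$, one of the $p$ possible classes of $w$ in $\Q_p/p\Z_p$. Then $w|G|$ runs over a progression of difference $d|G_d|$ in $\mathcal I_{j+1}$. So the condition on $x^\flat$ is that $d^{-1}\langle x^\flat,x^\flat\rangle$ lie in an arc of length $|\mathcal I_{j+1}|/(d|G|)$, where $d$ is inverted modulo $|G^\flat|$. By Erd\H{o}s--Tur\'an, all prescriptions are equally likely, up to relative error $e^{-\sqrt n}$.

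Present each Sylow subgroup by a symmetric matrix over $\Z_p$. Modulo $p$, the step borders it by a uniform column and a uniform diagonal entry. So, up to these errors, the $p$-ranks for $p\mid d$ are independent chains, moving from $r$ to $r-1,r,r+1$ with probabilities
\[
1-p^{-r},\qquad p^{-r}-p^{-r-1},\qquad p^{-r-1}.
\]
For $V=1.1^r-1$, one step gives $\EE V'\le0.98V+0.1/p$. After a large multiple of $\Lambda$ steps, the rank is therefore positive with probability $g(p)\le\min(60/p,1-c)$, for all $p<z$. For almost all values of $G_{2L^3}$, and all $d$ as above with prime factors below $z$, the conditional probability of $d\mid N_j$ is $\prod_{p\mid d}g(p)+O(\exp(-n^{1/6}))$. By the fundamental lemma of the sieve \cite{FI}, $N_j$ has no prime factor below $z$ with probability $\gg\prod_{p<z}(1-g(p))\ge L^{-O(1)}$.

Let $\mathcal R_j$ be the set of paired groups whose order lies in $\mathcal I_j$, is squarefree, and has no prime factor below $z$. By the choice of $z$, the law of $G_j$ dominates a measure on $\mathcal R_j$ of mass $L^{-O(1)}$ and density at most $e^\Lambda$.

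\emph{Step 3: mixing on $\mathcal R_j$.} An element of $\mathcal R_j$ is $\Z/u$ with a pairing $hxy/u$. It is classified by $u$ and the signs $\chi(p)=(\frac hp)$, $p\mid u$, and has $\tau(u)$ automorphisms. Let $v$ be coprime to $u$. There are $\tau(u)$ edges from $(u,\chi)$ to $(v,\chi')\in\mathcal R_{j+1}$ if $\chi(p)=(\frac{-v}p)$ for all $p\mid u$ and $\chi'(p)=(\frac up)$ for all $p\mid v$. Otherwise there are none. The transition probability is thus
\[
\frac{1+\delta}{|\mathcal I_{j+1}|\,\tau(v)}\sum_{u=de,\ v=d'e'}\chi(d)\chi'(d')\Big(\frac{-v}d\Big)\Big(\frac u{d'}\Big).
\]
Apply this kernel to a measure $f(u,\chi)/(\tau(u)|\mathcal I_j|)$ of mass $m$, with $0\le f\le e^\Lambda$, and test against a bounded function. Pairs with a common factor contribute negligibly. By reciprocity, the product of symbols is $(\frac{e'}d)(\frac e{d'})$ times a sign depending on $d,d'\bmod4$. We use the bound \cite[Lemma 4]{HB}
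\[
\sum_{k\sim M,\ l\sim M'}a_kb_l\Big(\frac lk\Big)\ll MM'\min(M,M')^{-1/32}
\]
for odd squarefree $k,l$ in dyadic ranges and $|a_k|,|b_l|\le1$. Each of $d,e,d',e'$ is $1$ or at least $z$. So the terms with $d,e'>1$ or with $e,d'>1$ contribute $e^\Lambda\eps^{-1}n^{O(1)}z^{-1/32}=\delta$. Only $(d,d')=(1,1)$ and $(u,v)$ remain. Up to negligible total variation, the image on $\mathcal R_{j+1}$ corresponds to
\[
f'(v,\chi')=m+\chi'(v)\big(B_1+(-1)^{(v-1)/2}B_3\big),
\]
where $B_i$ is the integral of $\chi(u)(\frac{-1}u)$ over $u\equiv i\bmod4$.

Each class modulo $4$ contains $\gg|\mathcal I_j|/\log z$ admissible orders. After one step we may therefore pass to a smaller measure with equal mass on the two classes. Then $|B_1|,|B_3|\le m/2$, so after a second step $f'\ge m/2$ on one whole class. Starting from that constant function we have $B_1=B_3=0$, so a third step gives a constant on all of $\mathcal R_{j+3}$.

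Thus, from any start, after $L^{O(1)}$ steps the law dominates one fixed measure of mass $L^{-O(1)}$, up to $\delta$. By Doeblin's coupling and approximate stationarity, $G_J$ is within $\delta$ of $\mu_{\mathcal I_J}$ for some $J=L^{O(1)}$. Hence $g_J(G_J)\le1+\delta$ almost always. Its logarithm is light, so $\EE g_J(G_J)^{\theta/(1-\theta)}\le1+\delta$ for some $\theta=L^{-O(1)}$. H\"older's inequality finishes the proof.
\end{proof}

\section{Large harmonic vectors are far from integral}

From now on $A_\ell$ is the top left $\ell\times\ell$ corner of the Laplacian of $\Gamma_n$, and $G_\ell=\coker A_\ell$, $N_\ell=|G_\ell|$. Thus $S_n=G_{n-1}$. We call the vertex $n$ the \emph{sink}, and put $n_0=n-K$ and $B=\{1,\dots,n_0\}$.

\begin{lemma}\label{typical}
Almost always, for every $\ell<n$, the entries of $A_\ell^{-1}$ lie in $[0,O(1/n)]$ and $G_\ell$ has rank at most $L^2$. Moreover, for $\ell\ge n_0$, $\|A_\ell-nqP\|\le\sqrt{nK}$, where $P$ is the projection onto vectors of mean zero.
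\end{lemma}

\begin{proof}
Any two vertices have $\gg n$ common neighbours, so all effective resistances are $O(1/n)$. This bounds $A_\ell^{-1}$. The norm bound follows from concentration of the degrees and the standard $O(\sqrt n)$ bound for the centred adjacency matrix.

Let $\ell\le n-L$. Given $A_\ell$, the first $\ell$ entries of the next column are independent, and almost always each is nonzero with probability in $[c,1-c]$. If $A_\ell$ has corank at least $L$ modulo $p$, the column lies in its span with probability at most $(1-c)^L$. Otherwise the corank drops. Only $O(n^2)$ primes divide $N_\ell$, and a corank rises by at most one per step. So almost always all coranks stay at most $2L$.
\end{proof}

Call $A_\ell$ \emph{typical} if these conclusions hold for it and for its corners. Since $N_{\ell-1}/N_\ell$ is a diagonal entry of $A_\ell^{-1}$, we then have
\begin{equation}\label{order}
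cn\le N_\ell/N_{\ell-1}\le n,\qquad \log N_\ell=\ell\log n+O(n).
\end{equation}
In particular $\ex G_\ell\ge\exp(n^{0.9})$ for $\ell\ge n_0$.

Let $U$ be a set of at least $L$ vertices outside $B$, containing the sink. For each $j\in B$, resample the set of neighbours of $j$ in $U$, uniformly among sets of the same size. A vertex of $U$ is \emph{active} in row $j$ if its adjacency to $j$ changes. Let $X$ be the $0/1$ matrix, with rows indexed by $B$, formed by the original adjacency columns of all $K$ vertices outside $B$ and the resampled columns of $U\setminus\{n\}$. Its rows are i.i.d., and it is independent of $\Gamma_{n_0}$.

With probability $1-e^{-cn}$, the following hold for a constant $c_0>0$.
\begin{enumerate}
\item[(X1)] Any four vertices of $U$ are active together in at least $2c_0n$ rows, and any two original columns differ in at least $c_0n$ rows.
\item[(X2)] For every $\alpha$, there are $cn$ disjoint pairs of rows in which the entries of $X\alpha$ differ by at least $|\alpha|/K^2$.
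\item[(X3)] If all entries of $X\alpha$ are within $n^{-8}$ of $\Z$, then all entries of $\alpha$ are within $n^{-7}$ of $\Z$.
\end{enumerate}
The first is Chernoff's bound. For (X2), fix $\alpha$ and a row. If a resampled column has a coefficient of size at least $|\alpha|_\infty/10K$, exchange its entry with the resampled entry of the sink, which $X$ does not record. Otherwise toggle the original entry with the largest coefficient; the resampled columns cannot compensate. So no interval of length $|\alpha|_\infty/20K$ contains this entry of $X\alpha$ with probability above $1-c$. Chernoff's bound and a net give (X2). The same argument modulo $1$ gives (X3).

Fix $a=c_0/1000$, $b=a/10$ and $\eta=1/\lceil n^{1/100}\rceil$.

\begin{definition}
A vector $\kappa\in\R^B$ with mean $\bar\kappa$ is \emph{harmonic} if $A_{n_0}(\kappa-\bar\kappa\one)=X\alpha$ for some $\alpha$. Its \emph{size} is $|\alpha|$ and its \emph{profile} is $\bar\kappa\one+X\alpha/(nq)$. It is \emph{small} if its size is at most $n^{3/2-a+b}$.
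\end{definition}

If $A_{n_0}$ is typical, then $\kappa$ is within Euclidean distance $K^2|\alpha|/n$ of its profile. In particular,
\begin{equation}\label{profile}
\text{a small $\kappa$ is within $n^{-a/2}$ of its profile outside $n^{1-a/2}$ rows.}
\end{equation}

\begin{lemma}\label{struct}
Outside an event of probability $e^{-cn}$, the following holds if $A_{n_0}$ is typical. A harmonic vector of size between $n^{3/2-2a}$ and $R$ has fewer than $c_0n$ entries within $\eta$ of $\Z$.
\end{lemma}

\begin{proof}
Fix $X$ satisfying (X2). Let $\kappa$ be a counterexample; we may assume $|\bar\kappa|\le1$. Round $c_0n$ of its entries to $\Z$ and the others to $\eta\Z$, and round $\alpha$ and $\bar\kappa$ to precision $1/n$. Each harmonic equation then holds with error $O(n\eta)$. We take a union bound over the rounded data, using the randomness of $\Gamma_{n_0}$.

Put $H=|\alpha|/n$ and $w=Hn^{-1/2+b}$. Discard the at most $n^{1-b}$ rows where $\kappa$ differs from its profile by more than $w$. Sort the rest into $O(\sqrt n)$ \emph{buckets}, by cutting the range of the profile into intervals of length $w$.

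For a family $\mathcal P$ of disjoint pairs of rows, let $Y_{\mathcal P}=\sum_{(j,j')\in\mathcal P}\xi_{jj'}(\kappa_j-\kappa_{j'})$. Here the $\xi$ are independent, equal to each of $\pm1$ with a small constant probability, and $0$ otherwise. Put
\[
\pi_{\mathcal P}(t)=\EE(1-|Y_{\mathcal P}-t|)_+,\qquad \rho_{\mathcal P}=\pi_{\mathcal P}(0).
\]
The function $\pi_{\mathcal P}$ is positive definite, so $\rho_{\mathcal P}$ is its maximum, and $\rho_{\mathcal P}\ge R^{-2}$. Adjoining a pair with $\pi_{\mathcal P}(\kappa_j-\kappa_{j'})\le\rho_{\mathcal P}/2$ multiplies $\rho_{\mathcal P}$ by at most $1-c$. Adjoin such pairs, each inside one bucket, for as long as possible. This takes $O(\log R)$ steps. Afterwards all differences between unused rows of a common bucket lie in $\{\pi_{\mathcal P}>\rho_{\mathcal P}/2\}$, a set which meets $O(1/\rho_{\mathcal P})$ unit intervals.

Repeat on the unused rows to obtain $d=\lfloor n^{1-3b}\rfloor$ families, and let $\rho$ be the largest of their values $\rho_{\mathcal P}$. By (X2), choose one more family $\mathcal P'$ of $d$ unused pairs, with differences at least $H/2K^2$. There are $e^{o(n)}$ choices for $\alpha$, $\bar\kappa$, the families, the discarded rows, one representative of each bucket, and the entries in all these rows. Given these, the number of rounded vectors is at most
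\begin{equation}\label{number}
O(1/\rho)^n\,\eta^{-(1-c_0)n}.
\end{equation}

Condition on all edges except those joining a used row to an unused one. The equations at unused rows become independent. By Esseen's inequality, each holds with probability $O(Q(Y;n\eta))$, where $Y$ is the sum over all our families and $Q(Y;t)$ is the largest probability of an interval of length $t$. Indeed, exchanging the two edges to a pair shows that the characteristic function of the equation is dominated in modulus by that of $Y$, which is nonnegative.

If $\rho\ge1/4$, the Kolmogorov--Rogozin inequality for $\mathcal P'$ gives
\[
Q(Y;n\eta)\ll(1+n\eta K^2/H)/\sqrt d\ll\eta n^{3a}.
\]
Suppose $\rho<1/4$. Kesten's inequality \cite{Kes} says that a sum of $d$ independent variables, each with $Q(\,\cdot\,;1)\le2\rho\le1/2$, has $Q(\,\cdot\,;1)\ll\rho/\sqrt d$. This applies to $Y-Y_{\mathcal P'}$. By Hoeffding's inequality, $|Y-Y_{\mathcal P'}|\le w\sqrt d\log^2R\le H/K^3$ except with probability $R^{-10}$. Also $Q(Y_{\mathcal P'};3H/K^3)\ll1/\sqrt d$. Hence $Q(Y;1)\ll\rho/d$.

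In both cases $Q(Y;n\eta)\ll\rho\eta n^{3a}$. There are $n-O(d\log R)$ unused rows, so by \eqref{number} the total probability is at most $O(\eta^{c_0}n^{3a})^n\le e^{-n}$.
\end{proof}

\section{Combinations of the last columns are equidistributed}

Fix $\ell,i,k$ with $\ell-i\ge n_0$ and $\ell+k<n$, and write $A=A_\ell$, $G=G_\ell$. For $\ell-i<c\le\ell$ let $v_c\in\Z^\ell$ be the standard basis vector $e_c$. For $\ell<c<n$ let $v_c$ consist of the first $\ell$ entries of column $c$ of the Laplacian $\mathcal L$. Put
\begin{equation}\label{Pi}
\Pi_{cc'}=v_c^TA^{-1}v_{c'}-\one_{c,c'>\ell}\,\mathcal L_{cc'},
\end{equation}
and extend $\Pi$ bilinearly to formal combinations of the $v_c$. The indices $c\le\ell+k$ are \emph{marked} and the others are \emph{free}. Let $\Pi^\circ$ list the entries of $\Pi$ with a free index. Let $U$ consist of the free vertices and the sink. Let $\mathcal A$ record all edges except those between $B$ and $U$, and the number of neighbours in $U$ of each vertex of $B$. It determines $A$ and the marked part of $\Pi$.

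\paragraph{Blocks and relations.} Put $r=\lceil20\log_2n\rceil$ and $k_1=2L^3(r+2)$. If there are at least $k_1$ free vertices, we may divide the first $k_1$ into $2L$ \emph{blocks}. Each block receives $L^2$ vertices of each of the \emph{weights} $\lambda_c=0,1,2,4,\dots,2^r$. Other vertices of $U$ have weight $0$. For each block $\nu$ put
\[
u_\nu=\sum_{c\in\nu}\lambda_cv_c .
\]
The following vectors in $\Z^U$ are called \emph{relations}:
\begin{itemize}
\item differences of consecutive vertices on a path through the sink and all weight $0$ vertices of the blocks;
\item differences of consecutive vertices of the same positive weight in a block;
\item for each block and each $h<r$, one vertex of weight $2^{h+1}$ plus one of weight $0$, minus two distinct vertices of weight $2^h$.
\end{itemize}
We arrange that each vertex occurs in at most four relations. Every relation has coordinate sum zero and weighted sum zero in each block. If the sink coordinate is dropped, the $k_1-2L$ relations and one weight $1$ vertex from each block form a basis of $\Z^{k_1}$. Expand each row of the $k_1$ columns in this basis. This replaces the columns by the $u_\nu$ and by one vector $x_\zeta$ for each relation $\zeta$. We call this the \emph{new basis}. The change of basis and its inverse have entries $n^{O(1)}$.

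For a real vector $\omega$, let $[\omega]_t$ be the cell containing it in the grid of mesh $t$.

\begin{prop}\label{equi}
The following hold on average over the conditioning, with negligible error in total variation.
\begin{enumerate}
\item[(a)] If there are at least $L$ free vertices, then given $\mathcal A$ and $[\Pi^\circ]_{\eps^{1/4}}$, the subcell $[\Pi^\circ]_{\eps^4}$ is uniform.
\item[(b)] If there are blocks, write $\Pi^\circ$ in the new basis. Given $\mathcal A$ and $[\Pi^\circ]_\eps$, the class of $u=(u_\nu)$ is uniform among those elements of $G^{2L}$ whose pairings, with each other and with the marked vectors, are compatible with the cell.
\end{enumerate}
\end{prop}

A \emph{frequency} is a linear form $\beta\cdot\Pi=\sum_{c\text{ free}}\sum_{c'}\beta_{cc'}\Pi_{cc'}$, with $\beta$ symmetric on free indices. For a list $(\gamma_c)$, let $\|\gamma\|$ be the maximum of $|\gamma_c|$ over $c>\ell$ and of $|\gamma_c|/n$ over $c\le\ell$. Call $\beta$ \emph{low} if each of its rows has $\|\cdot\|\le n^{3/2-a}$. Let $\mathcal F$ be the lattice of frequencies generated by the $\Pi(u_\nu,u_{\nu'})$ and the $\Pi(u_\nu,v_c)$ with $c$ marked. For $g\in G^{2L}$ put
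\[
\phi_\beta(g)=|G|^{2L}\,\EE\big[\one_{u=g}\,e(\beta\cdot\Pi)\mid\mathcal A\big].
\]
Norms and means of $\phi_\beta$ refer to the uniform measure. For part (a) we use no blocks, so that $\mathcal F=0$ and $\phi_\beta$ is a number.

\begin{lemma}\label{fourier}
Let $|\beta|\le\eps^{-7}$. If $\beta$ is not low modulo $\mathcal F$, then
\[
\EE\big[\one_{A\text{ typical}}\|\phi_\beta\|_2^2\big]\le\exp(-n^b).
\]
If $\beta$ is low, the same holds for $\phi_\beta$ minus its mean.
\end{lemma}

\begin{proof}
Put $\Phi(y)=\EE[e(\sum_\nu y_\nu\cdot u_\nu+\beta\cdot\Pi)\mid\mathcal A]$. By Parseval, $\|\phi_\beta\|_2^2=\sum|\Phi(y)|^2$, where each $y_\nu$ runs over $A^{-1}\Z^\ell/\Z^\ell$. More generally, we let $y_\nu$ run over a fixed coset of this group in $(2A)^{-1}\Z^\ell/\Z^\ell$.

\emph{Step 1: making the phase linear.} The resampled columns $\tilde v_c$ are an independent copy of the $v_c$ given $\mathcal A$. Put $s_c=v_c+\tilde v_c$ for free $c$ and $s_c=v_c$ for marked $c$. Since $\mathcal L_{cc}+\one\cdot v_c$ is determined by $\mathcal A$,
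\[
|\Phi(y)|^2=\EE\Big[e\Big(\sum_{c\text{ free}}(v_c-\tilde v_c)\cdot z_c\Big)\,\Big|\,\mathcal A\Big],
\]
where
\[
z_c=\lambda_cy_{\nu(c)}+\kappa_c,\qquad\kappa_c=A^{-1}\sum_{c'}\beta_{cc'}s_{c'}+\{\beta_{cc}\}\one .
\]
Here $\nu(c)$ is the block of $c$ and $\{\cdot\}$ is the fractional part. Put $z_n=0$.

Any vector $\kappa=A^{-1}\sum\gamma_cs_c$ is harmonic on $B$. Up to sign, its coefficients $\alpha$ are $\bar\kappa$ at the sink, $\bar\kappa+\gamma_c$ at the other original columns beyond $\ell$, $\kappa(c)-\bar\kappa$ for $n_0<c\le\ell$, and $\gamma_c$ at the resampled columns. The maximum principle and Lemma \ref{typical} give
\begin{equation}\label{size}
\|\gamma\|\ll\operatorname{size}(\kappa)\le K^2\|\gamma\|,\qquad|\kappa|_\infty\le K^2\|\gamma\|.
\end{equation}

Condition on $s$. In each row $j\in B$, the active vertices carry uniformly random signs with sum zero, independently over rows. Let $\psi_j$ be the modulus of the contribution of row $j$. Two active vertices $c,c'$ have opposite signs with probability at least $1/2$, and exchanging such signs preserves the law. So $\psi_j\le\exp(-\Omega(t^2))$, where $t$ is the distance from $2(z_c-z_{c'})_j$ to $\Z$.

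Call a row \emph{bad} if some block has fewer than $cL^2$ active vertices of some weight. Rows are bad independently, with probability $e^{-cL^2}$. In a row that is not bad, consider two values of $(2y_\nu)_j$ at distance at least $2^{-r}$.For some $h\le r$ their multiples by $2^h$ are at distance at least $1/4$. Exchange signs on $cL^2$ disjoint active pairs with weights $2^h$ and $0$. This shows that for one of the two values, $\psi_j\le\exp(-\Omega(L^2))$, whatever the values in the other blocks. So this bound holds outside a product of arcs of length $2^{1-r}$.

Distinct values of $2y$ are $1/(2n)$ apart in some coordinate, and each comes from at most $|G[2]|^{2L}$ values of $y$. Summing over a grid of mesh $1/(4n)$, we get
\[
\Sigma:=\sum_y\prod_j\psi_j^{1/2}\le e^{K^2}(4n)^{2L\cdot\#\text{bad rows}},\qquad\EE[\one_{A\text{ typical}}\Sigma^2]\le2e^{2K^2}.
\]
By Cauchy--Schwarz we may therefore discard events of probability $e^{-\sqrt n}$. In particular we assume (X1)--(X3), Lemma \ref{struct}, and that at most $n^{1-a}$ rows are bad.

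Call $y$ \emph{resonant} if, outside $n^{1-a}$ rows, $2(z_c-z_{c'})_j$ is within $\eta/4$ of $\Z$ whenever $c,c'$ are active in row $j$. The other $y$ contribute at most $\exp(-n^{0.9})\Sigma$.

\emph{Step 2: resonant vectors.} Let $y$ be resonant and fix a block $\nu$. We claim that there are integers $\gamma^\nu_c$ with $|\gamma_c^\nu|\le\sqrt R$ and
\begin{equation}\label{res}
2y_\nu+A^{-1}\sum_c\gamma^\nu_cs_c\in\Z^\ell .
\end{equation}
A pair $\pi=(c,c')$ in the block has \emph{type} $h$ if its weights are $2^h,0$. Put $\kappa_\pi=\kappa_c-\kappa_{c'}$. In each nonexceptional row $j$, take the first active pair $\pi$ of type $h$, and let $m_h(j)$ be the integer nearest to $2(2^hy_\nu+\kappa_\pi)_j$.

If $\pi,\pi'$ have types $h,h+1$, then $2\kappa_{\pi'}-4\kappa_\pi$ is within $\eta$ of $\Z$ in at least $c_0n$ rows. It is small by Lemma \ref{struct}. In a row where these pairs were taken, its nearest integer is $m_{h+1}(j)-2m_h(j)$. By \eqref{profile}, this integer can usually be read from the profile. Hence, outside $K^5n^{1-a/2}$ rows,
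\[
2^{-r}m_r\equiv\sum_{h<r}2^{-h-1}(m_{h+1}-2m_h)\pmod1
\]
is determined by $X$ and $K^{O(1)}\log n$ bits. Likewise $2\kappa_\pi-2\kappa_{\pi'}$ is small for two pairs of type $r$, so its entries are $O(n^2)$ by \eqref{size}. Fix one pair $(c,c')$ of type $r$ and put
\[
\gamma=2^{1-r}(\beta_{c\,\cdot}-\beta_{c'\cdot}),\qquad y^*=2y_\nu+A^{-1}\sum_d\gamma_ds_d .
\]
Then $y^*=2^{-r}m_r+O(n^{-16})$ outside the exceptional rows. So, modulo $1$ and to precision $O(n^{-16})$, the pair $(y^*,\gamma)$ lies in a list of length $\exp(n^{1-a/3})$ depending only on $X$.

Now $Ay^*-\sum\gamma_ds_d$ is integral. Suppose that a listed vector has two entries on $B$ that differ modulo $1$ by more than $n^{-10}$. At each other vertex $j\in B$, toggling one of the two edges to these vertices moves $(Ay^*)_j$ by at least $n^{-10}/2$ modulo $1$. The listed pair then satisfies the integrality to precision $n^{-14}$ with probability at most $e^{-cn}$. So we may assume that $y^*$ is constant on $B$ modulo $1$, to precision $O(n^{-10})$.

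Integrality on $B$ now says that some $X\alpha$ is within $n^{-8}$ of $\Z^B$. Its coefficients are those listed before \eqref{size}, with $y^*$ for $\kappa$ and the constant for $\bar\kappa$. By (X3), all entries of $y^*$ and all $\gamma_d$, $d>\ell$, are within $n^{-6}$ of $\Z$. Integrality forces the remaining $\gamma_d$ to be nearly integers too. Rounding gives \eqref{res}.

Next, pair each free $c$ with the sink. By \eqref{res}, \eqref{size} and Lemma \ref{struct},
\begin{equation}\label{near}
\|2\beta_{c\,\cdot}-\lambda_c\gamma^{\nu(c)}\|\le n^{3/2-a}.
\end{equation}
With no blocks, this proves the lemma. Otherwise use the symmetry of $\beta$, taking $c$ of weight $2^r$ in block $\nu$. For free $c'$, the integer $\gamma^\nu_{c'}$ is within $1/10$ of $\lambda_{c'}h_{\nu\nu(c')}$, for some reals $h_{\nu\nu'}$. It therefore vanishes at weight $0$, depends only on the block and weight, and doubles when the weight does. So we may take $h$ integral, with $\gamma^\nu_{c'}=\lambda_{c'}h_{\nu\nu(c')}$. Comparing two vertices of weight $2^r$ shows that $h$ is symmetric. Thus $\beta=\beta^0+\beta'$ with $\beta'$ low and
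\[
\beta^0\cdot\Pi=\tfrac12\sum_{\nu,\nu'}h_{\nu\nu'}\Pi(u_\nu,u_{\nu'})+\tfrac12\sum_\nu\Pi(u_\nu,w_\nu),
\]
where the $w_\nu$ are integer combinations of marked vectors. If $\beta$ has no such decomposition, no $y$ is resonant and we are done. If $\beta$ is low, then \eqref{near} forces $\gamma^\nu=0$, so every resonant $y$ has $2y\equiv0$.

\emph{Step 3: parity.} Let $\Delta$ be the diagonal of $A$. Modulo $1$, the number $\frac12(u_\nu^TA^{-1}u_\nu-u_\nu^TA^{-1}\Delta)$ depends only on the class of $u_\nu$ in $G$. Also $\sum_{c\in\nu}\lambda_c^2\mathcal L_{cc}\equiv\one\cdot u_\nu$ modulo $2$, up to a constant. So $e(\beta^0\cdot\Pi)$ is a function of the class of $u$, of modulus one, times $e(\sum y^0_\nu\cdot u_\nu)$, where
\[
y^0_\nu=\tfrac12A^{-1}\big(w_\nu+h_{\nu\nu}(\Delta+A\one)\big).
\]
Apply Steps 1 and 2 to $\beta'$ and the coset of $y^0$. At most $|G[2]|^{2L}$ vectors $y=f/2$ remain. They satisfy
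\begin{equation}\label{par}
Af_\nu\equiv w_\nu+h_{\nu\nu}(\Delta+A\one)\pmod2 .
\end{equation}
We must bound $\Phi(f/2)$, taken at $\beta'$, unless $\beta^0\in\mathcal F$ and $f\equiv0$. So fix a block where $f_\nu$, $h=h_{\nu\nu}$ and the coefficients of $w_\nu$ are not all even, and write $f=f_\nu$. If $h$ is even, then $f$ is not constant on $B$ modulo $2$. Indeed, the columns of $X$ are independent modulo $2$ by (X3).

Given $X$, $f$ and $O(K)$ further bits, \eqref{par} prescribes, at each $j\in B$, the parity of $\sum(f_j+f_{j'}+h)$ over its neighbours $j'\in B$. If $f$ takes one parity fewer than $L$ times on $B$, this has probability $e^{-cn}$, and there are $e^{o(n)}$ such $f$. Otherwise the probability is at most $2^{-n+o(n)}$, as one sees by exposing the edges to $L$ vertices of each parity.

Take $c,c'$ in the block with weights $1,0$, and let $S$ be the set of at least $c_0n$ rows of $B$ where $v_c\ne v_{c'}$. For any small profile, specified to precision $1/n$, sort $S$ into $O(\sqrt n)$ buckets of width $n^{-a/2}$. Only $2^{(1-c_0)n+o(n)}$ vectors $f$ are constant on the buckets outside $2n^{1-a/3}$ rows. By a union bound, we may assume that for every such profile there are $n^{1-a/3}$ disjoint pairs $j,j'$, each inside a bucket, with $f_j\not\equiv f_{j'}$.

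Condition on $\mathcal A$, on $v_c+v_{c'}$ and on the other original columns. What remains is a vector $\xi$ of independent uniform signs on $S$. Up to a constant,
\[
\beta'\cdot\Pi=\kappa\cdot\xi+\beta''\xi^TA^{-1}\xi,
\]
with $\kappa$ small and $\beta''=O(n^{3/2-a})$. By \eqref{profile}, most of our pairs have $\kappa_j-\kappa_{j'}=O(n^{-a/2})$, and such pairs can be selected without looking at $\xi$. For $d=e_j-e_{j'}$ we have
\begin{equation}\label{green}
|A^{-1}d-d/(nq)|\le K^3n^{-3/2}.
\end{equation}
To check this, write $A^{-1}d=g+t\one$ with $g$ of mean zero. Then $t=-(A\one)\cdot g/\one^TA\one$, so $|tA\one|\le K|g|$. Typicality gives $g=d/(nq)+O(Kn^{-3/2})$ and $\one^TA\one\gg n$. Hence $t=O(K^2n^{-2})$.

Choose the first $m=\lfloor n^{a/8}\rfloor$ selected pairs with $\xi_j=-\xi_{j'}$, and condition on all other signs. The phase is now a quadratic polynomial in $m$ independent signs. By \eqref{green} and Hoeffding's inequality, its nonconstant coefficients are $O(n^{-a/2})$, except with probability $\exp(-n^{a/2})$. On the other hand, $(-1)^{f\cdot u_\nu}$ is plus or minus the product of the $m$ signs. It is orthogonal to the terms of order below $m/2$ in the Taylor series of the exponential. The conditional expectation is thus $O(n^{-a/4})^{m/2}$, which suffices.
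\end{proof}

\begin{proof}[Proof of Proposition \ref{equi}]
Let $d$ be the number of entries of $\Pi^\circ$. Take a product of de la Vall\'ee Poussin kernels, each of $L^1$ norm at most $1+1/d$, whose Fourier transform is $1$ on low frequencies and vanishes outside their dilate by $K^3$. Let $\rho$ be its convolution with the law of $\Pi^\circ$ given $\mathcal A$. Then $\|\rho\|_1\le3$, and $\rho$ has bandwidth $n^{O(1)}$ in either basis. By Bernstein's inequality, the sum of volume times oscillation of $\rho$, over the cells of any grid of mesh at most $\eps^{1/4}$, is negligible.

Work in the new basis. For $g\in G^{2L}$, let $\rho_g$ be $\rho$ times the following measure. In the coordinates $\Pi(u_\nu,u_{\nu'})$ and $\Pi(u_\nu,v_c)$, $c$ marked, it is counting measure on the values compatible with $g$. In the other coordinates it is Lebesgue measure. The translates of the support of $\hat\rho$ by $\mathcal F$ are disjoint. So Poisson summation and Lemma \ref{fourier} show that $\hat\rho_g(\beta)-\phi_\beta(g)$ has mean square $O(\exp(-n^b))$ for $|\beta|\le\eps^{-7}$.

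Add Gaussian noise of width $\eps^5$ in the Lebesgue coordinates and invert the Fourier transform. The entries of $\Pi$ are $n^{O(1)}$, so this costs a factor $\eps^{-O(K^2)}$. Hence the joint law of $u$ and the noisy $\Pi^\circ$ is within $\delta$ of $|G|^{-2L}\rho_g$. The oscillation bound shows that the noise almost never changes a cell, and gives (b). With no blocks the same argument gives (a).
\end{proof}

Finally, almost always the classes of the $v_c$ in $G$ satisfy no nontrivial relation with coefficients at most $R^{2/3}$. Otherwise $n^3A^{-1}\sum\gamma_cv_c$ would be integral, contrary to Lemma \ref{struct} and the computation in \eqref{size}. So Lemma \ref{count} applies to them in all the bases that we use.

\section{The corners nearly follow the random walk}

\subsection{Deficiency}

Assume now $\ell-i>n_0$. Let $\sigma$ be the isomorphism class of $G_\ell$ with its $s=i+k$ marked vectors and the marked part of $\Pi$. Let $Z$ record the graphs induced on $B$ and on the vertices beyond $\ell-i$. Put $\omega=(\log N_\ell,\Pi)$ and $F=(Z,[\omega]_\eps)$.

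\begin{definition}
With $H$ denoting Shannon entropy, the \emph{deficiency} is
\[
E(\sigma\mid F)=(s+1)\,\EE\log N_\ell+\frac{s(s+1)}2\log\eps+\log(\zz\eps)+\EE\log|\Aut\sigma|-H(\sigma\mid F).
\]
We write it as $E_\ell(i,k)$, and put $E_\ell(k)=E_\ell(0,k)$. We use the same formula for other marks, and for other $F$ that determine the cells of $\log N_\ell$ and of the marked pairings. For $t$ further marks $v$, put $\df(v\mid\sigma,F)=E(\sigma,v\mid F)-E(\sigma\mid F)$.
\end{definition}

Transport $v$ to a fixed representative of $\sigma$ by a uniformly random isomorphism. The orbit--stabilizer formula gives
\begin{equation}\label{def}
\df(v\mid\sigma,F)=t\,\EE\log N_\ell+\big(st+\tfrac{t(t+1)}2\big)\log\eps-H(v\mid\sigma,F).
\end{equation}
By Lemma \ref{count} this is, up to $\delta$, the relative entropy of $v$ with respect to the uniform law on compatible tuples. By \eqref{mass}, $E_\ell(0)$ is, up to $\delta$, the relative entropy of $G_\ell$ given $F$ with respect to $\mu_I$, where $I$ is the interval for $N_\ell$ specified by $F$. Enlarging $F$ increases both $E$ and $\df$. So $E_\ell(i,k)$ is nonnegative and increasing in $i$ and $k$, up to $\delta$. It is also at most $n^{O(1)}$.

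For $\omega\in\R^d$, put $h_t(\omega\mid Z)=H([\omega]_t\mid Z)+d\log t$. Call $\omega$ \emph{smooth} given $Z$ if $h_{\sqrt\eps}-h_{\eps^2}\le\delta$. Smoothness passes to subvectors and to weaker conditioning. Call a diffeomorphism $\varphi$, which may depend on $Z$, \emph{tame} if it and its inverse almost always have first and second derivatives $n^{O(1)}$ within distance $n^{-O(1)}$ of the random point. Counting the fine cells that meet the image of a coarse cell gives
\begin{equation}\label{jac}
h_{t'}(\varphi(\omega)\mid Z)\le h_t(\omega\mid Z)+\EE\log|\det D\varphi|+\delta\qquad(t\le2^{-L},\ \eps^4\le t'\le2^{-L}t).
\end{equation}
Apply this to $\varphi$ and to $\varphi^{-1}$. By Proposition \ref{equi}(a), tame images of $\Pi^\circ$ are smooth given $\mathcal A$. Also, if a vector and its tame image are both smooth, their values of $h_\eps$ differ by $\EE\log|\det D\varphi|+\delta$.

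Pivots are tame by Lemma \ref{typical}. Starting at level $n_0$ and recording the row of each pivot, we see that $(\log N_\ell,\Pi)$ is a subvector of a tame image of the matrix $\Pi$ at level $n_0$. So it and its tame images are smooth given $Z$.

\begin{lemma}\label{inv}
Suppose that the number of free vertices is $0$ or at least $L$. The deficiency changes negligibly if $\eps$ is replaced by $\sqrt\eps$. It also changes negligibly under a unimodular change of the marked vectors, or of the free vectors, which is tame and determined by $Z$. Moreover,
\[
E_\ell(i,k)=E_{\ell-i}(i+k)+\delta .
\]
\end{lemma}

\begin{proof}
We have $H(\sigma\mid F)=H(\sigma\mid Z)+H([\Pi^\circ]_\eps\mid\sigma,Z)-H([\omega]_\eps\mid Z)$, and both $\Pi^\circ$ and $\omega$ are smooth under the conditioning shown. This gives the first claim. In a change of coordinates, the Jacobian of the free part cancels between the last two terms. That of the marked part is $1$ for a unimodular change.

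The marked group for $(\ell,i,k)$ arises from that for $(\ell-i,0,i+k)$ by $i$ pivots. If $-W$ is the pivoted block of $\Pi$, the marked Jacobian is $(\det W)^{-(s+1)}$. Since $N_\ell=N_{\ell-i}\det W$, it cancels the change in $(s+1)\,\EE\log N$.
\end{proof}

\begin{lemma}\label{super}
For two lists $v,v'$ of further marks,
\[
\df(v\mid\sigma,F)+\df(v'\mid\sigma,F)\le(1+n^{-1/4})\df(v,v'\mid\sigma,F)+\delta .
\]
\end{lemma}

\begin{proof}
Fix $\sigma,F$, and let $t,t'$ be the lengths of the lists. By \eqref{def},
\[
\df(v,v')-\df(v)-\df(v')=I(v;v')-tt'\log(1/\eps).
\]
Let $\pi$ be the probability that the marginal density of $v$ or of $v'$, with respect to the uniform measure, exceeds $e^{\sqrt n}$ at the observed point. The compatible tuples have measure at least $1/R$, so $\pi\ll n^{-1/2}(\df(v)+\df(v'))+\delta$.

Remove these large values. A nontrivial character $e(\sum h_{cc'}\langle v_c,v'_{c'}\rangle)$ with $|h_{cc'}|\le R$ is a kernel of operator norm at most $(R/\ex G_\ell)^{1/2}$. By Erd\H{o}s--Tur\'an--Koksma, the product of the truncated marginals gives mass at most $(1+\delta)\eps^{tt'}$ to pairs with compatible cross pairings. The joint law gives the same set mass $1-\pi$. Hence
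\[
I(v;v')\ge(1-\pi)tt'\log(1/\eps)-\pi\log(e/\pi)-\delta\ge tt'\log(1/\eps)-K^3\pi-\delta,
\]
which proves the lemma.
\end{proof}

The vertices beyond $\ell$ are exchangeable. So Lemma \ref{super} shows that each increment $E_\ell(t+1)-E_\ell(t)$ is at most $1+3n^{-1/4}$ times the next, up to $\delta$. Therefore
\begin{equation}\label{convex}
E_\ell(t+1)-E_\ell(t)\le\frac4kE_\ell(k)+\delta\qquad(t<k/2).
\end{equation}

\subsection{Switching}

\begin{lemma}\label{switch}
Put $m=k_1-L$. Suppose that $\ell-i-m>n_0$, and that $n-1-\ell-k-k_1$ is $0$ or at least $L$. Then
\[
2E_\ell(i,k+k_1)\le E_\ell(i,k)+(1+n^{-1/4})E_\ell(i+m,k+k_1)+\delta .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the marked group for $(\ell,i,k)$, and form blocks from the next $k_1$ vertices. A relation is \emph{switchable} at a vertex $j$ if the neighbours of $j$ in its support are exactly its positive part or exactly its negative part. \emph{Switching} exchanges these two situations.

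Visit $j=\ell-i,\dots,\ell-i-m+1$ in turn. If $t$ relations are still unused, choose by a fixed rule at least $t/13$ of them with disjoint supports. Switch the first of these that is switchable at $j$, if there is one, and declare it used. Given the past, this is a measure-preserving involution of the edges at $j$, and it preserves the degree of $j$. So the switched graph has the same law as $\Gamma_n$, and the same $A_\ell$. A visit fails with probability at most $(1-c)^{t/13}$. The total number of failures thus has a bounded exponential moment, and almost always all $m-L$ relations are used.

Write $(u,x)$ and $(u,x')$ for the new bases in the two graphs. The vector $u$ is common to both, and $x'_\zeta=x_\zeta\pm e_{j(\zeta)}$ with distinct $j(\zeta)$. Hence the marks of $\sigma$, together with $u,x,x'$ and the $L$ unused $e_j$, form a basis for the marks of $(\ell,i+m,k+k_1)$. This basis is determined by the corresponding $Z$. Let $F_3$ be the conditioning written in it. Let $F_1,F_2$ be the conditionings for $(\ell,i,k+k_1)$ in the two graphs, in their new bases. Both are functions of $F_3$, because the change of degrees in \eqref{Pi} only shifts $\Pi$ by a known integer matrix.

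By Proposition \ref{equi}(b), $\df(u\mid\sigma,F_1)\le\delta$. Lemma \ref{inv} now gives
\begin{align*}
E_\ell(i,k+k_1)&\le E_\ell(i,k)+\df(x\mid\sigma,u,F_3)+\delta,\\
E_\ell(i,k+k_1)&\le E(\sigma,u\mid F_3)+\df(x'\mid\sigma,u,F_3)+\delta,
\end{align*}
from the original and the switched graph respectively. Add these and apply Lemma \ref{super}. Finally, $E(\sigma,u,x,x'\mid F_3)\le E_\ell(i+m,k+k_1)+\delta$ by Lemma \ref{inv}.
\end{proof}

The gain in this lemma is that $m<k_1$. Put $k_0=L^7k_1$.

\begin{corollary}\label{trans}
Let $k>k_0$ be a multiple of $k_1$. Suppose that $\ell-2k^2>n_0$, and that $n-1-\ell-k$ is $0$ or at least $L$. Then for some $\ell'\in[\ell-k^2,\ell-k_0]$,
\[
E_\ell(k)\le2E_{\ell'}(k_0)+\delta .
\]
\end{corollary}

\begin{proof}
Write $k=hk_1$. Start a pair at $(0,k)$, and repeatedly add $(0,-k_1)$ or $(m,0)$ with equal probability. By Lemma \ref{switch}, $E_\ell$ is a submartingale along this path, up to a factor $1+n^{-1/4}$ and an error $\delta$ per step. Stop when the second coordinate vanishes or the first exceeds $k-k_1$. We have $m/k_1\le1-L^{-3}$ and $h\ge L^7$. By Chernoff's bound, the second coordinate almost always vanishes first. Monotonicity and Lemma \ref{inv} give
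\[
E_\ell(k)\le(1+n^{-1/5})E_\ell(k-k_1,0)+\delta=(1+n^{-1/5})E_{\ell-k+k_1}(k-k_1)+\delta .
\]
Repeat until $k_0$ marks remain.
\end{proof}

\begin{lemma}\label{bdry}
Let $J,\theta$ be as in Proposition \ref{mix}. If $n_0+J<\ell<n-L$, then
\[
E_\ell(0)\le\frac1\theta\sum_{j=\ell-J}^{\ell-1}\big(E_j(1)-E_j(0)\big)+\delta .
\]
\end{lemma}

\begin{proof}
Let $F_j$ be the conditioning in $E_j(0)$, and let $F'$ be $F_\ell$ with mesh $\sqrt\eps$. Let $\mathcal I_j$ be the interval for $N_j$ specified by $[\log N_j]_{\sqrt\eps}$. Put $\mathcal C_j=(\mathcal I_{j+1},\dots,\mathcal I_\ell,F')$. Column $j+1$ defines an edge $(x,w)$ from $G_j$ to $G_{j+1}$, with $w=N_{j+1}/N_j$.

The vector consisting of $\log N_{j+1},\dots,\log N_\ell$ and $\Pi$ at level $\ell$ is a subvector of a tame image of $\Pi$ at level $j$. So it is smooth given the data $\mathcal A$ at level $j$. It follows that $\mathcal C_j$ is almost always determined by $(G_j,F_j)$, and that
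\[
H([w]_\eps\mid G_j,\mathcal C_j)\ge\EE\log\frac{|\mathcal I_{j+1}|}{N_j\eps}-\delta .
\]
Since $w$ is determined by $x,G_j,\mathcal C_j$, formula \eqref{def} gives
\begin{align*}
H(x\mid G_j,\mathcal C_j)&\ge H([w]_\eps\mid G_j,\mathcal C_j)+H(x\mid G_j,F_j)-\delta\\
&\ge\EE\log|\mathcal I_{j+1}|-\big(E_j(1)-E_j(0)\big)-\delta .
\end{align*}
So the relative entropy of the true edge with respect to a uniform edge, given $(G_j,\mathcal C_j)$, is at most $E_j(1)-E_j(0)+\delta$.

Let $f$ be the density of $G_\ell$ given $F'$, with respect to $\mu_{\mathcal I_\ell}$. Put $\Psi_\ell=\theta\log(f+e^{-L})$. Going backwards, let $e^{\Psi_j(G)}$ be the mean of $e^{\Psi_{j+1}}$ after one step of the walk from $G$, with all $\Psi_j=0$ on killed groups. Then $\Psi_j$ depends only on $\mathcal C_j$. The variational formula for relative entropy gives
\[
\EE\Psi_{j+1}(G_{j+1})\le\EE\Psi_j(G_j)+E_j(1)-E_j(0)+\delta .
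\]
By Proposition \ref{mix}, $\EE\Psi_{\ell-J}(G_{\ell-J})\le\delta$. By Lemma \ref{inv}, $\EE\Psi_\ell(G_\ell)\ge\theta E_\ell(0)-\delta$.
\end{proof}

\subsection{Corollaries}

\begin{corollary}[Theorem \ref{main}]
$E_{n-1}(0)$ is negligible, and Theorem \ref{main} holds.
\end{corollary}

\begin{proof}
Take a multiple $k=L^{O(1)}$ of $k_1$ with $k\ge16(k_0+J/\theta)$. Let $n-K/2\le\ell<n-k-L$. By \eqref{convex}, Lemma \ref{bdry} and Corollary \ref{trans},
\[
E_\ell(k_0)\le\frac{4(k_0+J/\theta)}k\max_{\ell-J\le j\le\ell}E_j(k)+\delta\le\frac12\max_{\ell-J-k^2\le\ell'<\ell}E_{\ell'}(k_0)+\delta .
\]
Choose $C_1$ so that $K\ge10L(J+k^2)$. Starting from any such $\ell\ge n-3k^2$, we can iterate $L$ times. This gives $E_\ell(k_0)\le2^{-L}n^{O(1)}+\delta$, which is negligible. By monotonicity, Lemma \ref{inv} and Corollary \ref{trans},
\[
E_{n-1}(0)\le E_{n-1}(k,0)+\delta=E_{n-1-k}(k)+\delta
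\]
is negligible too. At level $n-1$ the conditioning is $(\Gamma_{n_0},I_n)$. Pinsker's inequality bounds the total variation distance by $O(e^{-cL})$. By convexity we may replace $\Gamma_{n_0}$ by its subgraph $\Gamma_{n-\lfloor\sqrt n\rfloor}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
By \eqref{order}, almost always $\log T_n=n\log n+O(n)$. By \eqref{mass}, each squarefree integer in $I_n$ then has probability $(1+o(1))/(\zz|I_n|)$ under $\mu_{I_n}$. The interval contains $(1+o(1))|I_n|/\zeta(2)$ squarefree integers. Since $c_1<1/10$, the prime number theorem with its classical error term shows that it contains $(1+o(1))|I_n|/(n\log n)$ primes. The error in Theorem \ref{main} is $o(1/(n\log n))$, so (a) and (b) follow.

For (c), put $Y_n=\one_{S_n\in\mathcal S}-\mu_{I_n}(\mathcal S)$. Theorem \ref{main} gives $|\EE Y_mY_n|=O(\exp(-n^{c_1/2}))$ for $m\le n-\sqrt n$. Hence $\EE(\sum_{n\le N}Y_n)^2=O(N^{3/2})$. The Borel--Cantelli lemma along the cubes, together with $|Y_n|\le1$, gives the limit. By Borel--Cantelli again, almost surely $\log T_n=n\log n+O(n)$ for all large $n$. So $\mu_{I_n}(\text{squarefree order})\to1/(\zeta(2)\zz)$ almost surely.
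\end{proof}

\end{document}
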